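# Implicit Nuclear Norm Minimization in Matrix Sensing via Matrix Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponentiated gradient flow has a matrix extension for every mean $M$ of two positive numbers. The logarithmic mean gives the entropic mirror flow, which minimizes the nuclear norm from vanishing initialization. The arithmetic mean gives gradient flow on a factorization, which does not. We determine all the means that do: the nuclear norm is minimized on every sensing problem, with training stopped at an arbitrarily small loss, if and only if
$$M(1,\varepsilon)\log(1/\varepsilon)\to1\qquad(\varepsilon\to0).$$
This condition defines an infinite-dimensional family of flows, only one of which is a mirror flow. The conclusion also holds at convergence on generic problems, and gives exact recovery of rectangular low-rank matrices under restricted isometry. For flows of higher degree of homogeneity, a class that contains deep matrix factorization, we show that only the mirror flow minimizes the nuclear norm.

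## 1 Introduction

In matrix sensing, a low-rank matrix is to be reconstructed from its inner products with known matrices $A_1,\dots,A_m$. The interpolant of least nuclear norm succeeds under well-understood conditions [RFP10], so it is natural to ask which unregularized algorithms find it.

Gunasekar et al. [GWB+17] conjectured that gradient flow on the factorization $X=UU^\top$ does so from vanishing initialization. They proved this for commuting sensing matrices, assuming convergence, and Arora et al. [ACHL19] extended that result to deep factorizations. Without commutativity, norms can fail to describe the bias [RC20], and Li, Luo and Lyu [LLL21] disproved the conjecture.

Wu and Rebeschini [WR21] showed that mirror descent needs no commutativity. With the spectral entropy, or the spectral hypentropy of [GHS20], its limit approaches minimal nuclear norm on every feasible problem. They also introduced a symmetrized exponentiated gradient algorithm, which equals mirror descent for commuting sensing matrices and always agrees with factorized gradient descent to first order in the step size. Later work identifies parametrizations that yield mirror flows [LWLA22], possibly after a time change [AMN+21, VMRV26]. Berthier and Pillaud-Vivien [BP26] describe the whole small-initialization trajectory of the entropic mirror flow. These analyses use a Hessian metric, which confines a dual variable to an affine space. For other metrics there is no such dual variable [GWS21].

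The symmetrization in [WR21] involves a choice. With $G$ the gradient of the risk, the updates
$$\tfrac12\bigl(Xe^{-\eta G}+e^{-\eta G}X\bigr),\qquad X^{1/2}e^{-\eta G}X^{1/2},\qquad \exp(\log X-\eta G)$$
coincide when $X$ and $G$ commute. As $\eta\to0$, they weight the entries of $G$ by the arithmetic, geometric and logarithmic means of the eigenvalues of $X$, respectively. We ask *which means lead to nuclear norm minimization, and whether the mirror structure is necessary for it.*

### 1.1 Our contributions

We answer this question for the gradient flows of all the metrics studied by Hiai and Petz [HP09] with degree $p\ge1$. These are indexed by $p$ and a mean $M$. No smoothness of $M$ is assumed.

For $p=1$, in both the rectangular and the positive semidefinite case, the criterion is the single asymptotic condition in the abstract. To our knowledge, this gives the first metrics that are not Hessian, even up to a scalar factor, and whose gradient flows provably minimize the nuclear norm for arbitrary sensing matrices. In place of the exact conservation law of mirror descent, the proof uses an approximate one that comes from eigenvalue repulsion.

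For $p>1$, exactly one mean minimizes the nuclear norm on all positive semidefinite problems. For every $p\geq 1$, two measurements suffice to defeat any mean that fails our criterion. The counterexample of [LLL21] concerns the arithmetic mean with $p=1$. Ours also cover every depth and, for $p=1$, every semialgebraic mean.

## 2 Background

A *positive semidefinite problem* consists of symmetric $A_1,\dots,A_m\in\mathbb R^{n\times n}$ and $y\in\mathbb R^m$ such that $\mathcal AX:=(\langle A_i,X\rangle)_{i\le m}=y$ for some $X\succeq0$. We write
$$r=\mathcal AX-y,\qquad f(X)=\tfrac12\|r\|^2,\qquad G=\nabla f(X)=\mathcal A^*r,$$
and let $N$ be the least nuclear norm of a feasible matrix. Unmarked norms are Euclidean or Frobenius, and $\|\cdot\|_2$ is the spectral norm. As in [AHO97], the problem is *nondegenerate* if no nonzero $B\in\operatorname{span}\{A_i\}$ satisfies $BX^\star=0$ for a nuclear norm minimizer $X^\star$.

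A *mean* is a function $M:(0,\infty)^2\to(0,\infty)$ that is symmetric, homogeneous of degree one and nondecreasing in each argument, with $M(1,1)=1$. Let $X=\sum_i\lambda_iP_i\succ0$ be a spectral decomposition. For $p\ge1$, the *$(M,p)$-flow* is
$$\dot X_t=-\mathcal K_{X_t}(G_t),\qquad \mathcal K_X(G)=\sum_{i,j}M(\lambda_i,\lambda_j)^pP_iGP_j,\qquad X_0=\alpha I.\tag{1}$$
If the $A_i$ commute, the flow does not depend on $M$.

For a smooth scalar function $g$, let $g^{[1]}(x,x')=(g(x)-g(x'))/(x-x')$, extended by $g'$ on the diagonal. The Daleckii–Krein formula [B97] states that $\frac{d}{dt}g(X_t)$ has entries $g^{[1]}(\lambda_i,\lambda_j)\dot X_{ij}$ in any orthonormal eigenbasis of $X_t$. Put
$$\zeta(x)=\int_1^x v^{-p}\,dv,\qquad L=-\zeta(\alpha),\qquad Z_t=\zeta(X_t)+LI,$$
and let $z_i$ be the eigenvalues of $Z_t$. Then $L\to\infty$ as $\alpha\to0$, $Z_0=0$, and in the eigenbasis
$$\dot Z_{ij}=-h_{ij}G_{ij},\qquad h_{ij}=M(\lambda_i,\lambda_j)^p\,\zeta^{[1]}(\lambda_i,\lambda_j).\tag{2}$$
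We have $h_{ij}=1$ whenever $\lambda_i=\lambda_j$. The mean $M_p=(\zeta^{[1]})^{-1/p}$ makes every $h_{ij}$ equal to one, and so gives a mirror flow. In particular, $M_1$ is the logarithmic mean.

For $p=1$ we have $h_{ij}=h(|z_i-z_j|)$, where
$$h(u)=\frac{u\,M(1,e^{-u})}{1-e^{-u}}.$$
When the limit exists in $[0,\infty]$, we set
$$\gamma(M)=\lim_{u\to\infty}h(u)=\lim_{\varepsilon\to0}M(1,\varepsilon)\log(1/\varepsilon).$$

A *rectangular problem* is a feasible system $\langle A_i,Y\rangle=y_i$ in $Y\in\mathbb R^{n\times n'}$. We lift it to the positive semidefinite problem with sensing matrices
$$\hat A_i=\begin{pmatrix}0&A_i\\A_i^\top&0\end{pmatrix},$$
run the $(M,1)$-flow, and let $Y_t$ be twice the upper right block of $X_t$. For $M=M_1$ this is the spectral hypentropy mirror flow with parameter $\beta=2\alpha$ (Appendix A). We call the problem nondegenerate if its lift is. We call it *sharp* if some feasible $Y^\star$ and some $C>0$ satisfy
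$$\|Y-Y^\star\|\le C(\|Y\|_*-\|Y^\star\|_*)\qquad\text{for all feasible }Y.$$

## 3 Algorithmic regularization of flows defined by means

Let $\tau_\varepsilon$ be the first time at which $\|r_t\|\le\varepsilon$.

**Definition.** On a given problem, a flow minimizes the nuclear norm

- *with early stopping* if, for every $\varepsilon>0$, $\tau_\varepsilon$ is finite for all small $\alpha$, and $\lim_{\varepsilon\to0}\limsup_{\alpha\to0}\bigl|\|X_{\tau_\varepsilon}\|_*-N\bigr|=0$;
- *at convergence* if, for all small $\alpha$, $X_t$ converges to a feasible $X_\infty$, and $\lim_{\alpha\to0}\|X_\infty\|_*=N$.

For rectangular problems, $Y$ replaces $X$.

**Theorem 1 (Rectangular case).** *For any mean $M$, the following are equivalent.*

*(a) $\gamma(M)$ exists and equals $1$.*

*(b) The flow minimizes the nuclear norm with early stopping on every rectangular problem.*

*(c) The flow minimizes the nuclear norm at convergence on every rectangular problem that is nondegenerate or sharp.*

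*If (a) fails, then (b) and (c) fail on a $2\times2$ problem with two measurements.*

*Proof sketch.* For the mirror flow, $E_t=Z_t+\int_0^tG$ vanishes. A duality argument shows that $E_t=o(L)$ is enough. Under (a), pairs of eigenvalues with $|z_i-z_j|$ large contribute $o(L)$ to $E_t$ over a time of order $L$. For close pairs, $h_{ij}$ can be far from one. However, a nonzero entry $G_{ij}$ pushes $z_i$ and $z_j$ apart, and keeping them close requires $G_t$ to vary. Dissipation of the risk limits this variation to $O(\sqrt L)$, and close pairs then contribute only $O(L^{3/4})$.

For the converse, we perturb a commuting problem and compute the final angle of the eigenvectors. It is optimal only if certain logarithmic averages of $h$ tend to one. Monotonicity of $M$ turns this into convergence of $h$. The full proof is in Appendix B. ∎

**Theorem 2 (Positive semidefinite case).** *For any mean $M$ and any $p\ge1$, the following are equivalent.*

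*(a) Either $p=1$ and $\gamma(M)=1$, or $p>1$ and $M=M_p$.*

*(b) The $(M,p)$-flow minimizes the nuclear norm with early stopping on every positive semidefinite problem.*

*(c) It minimizes the nuclear norm at convergence on every nondegenerate positive semidefinite problem.*

*If (a) fails, then (b) and (c) fail on a $4\times4$ problem with two measurements.*

**On the admissible means.** The arithmetic mean has $\gamma=\infty$, while the geometric and harmonic means have $\gamma=0$. Gauss's arithmetic–geometric mean satisfies $\operatorname{AGM}(1,\varepsilon)\sim\pi/(2\log(4/\varepsilon))$, so it fails with $\gamma=\pi/2$. On the other hand, $\frac2\pi\operatorname{AGM}+(1-\frac2\pi)M'$ succeeds for every mean $M'$ with $\gamma(M')=0$. For any $B>0$, so does the mean defined by
$$M(1,e^{-u})=\min\Bigl\{\frac{1+e^{-u}}2,\ \frac1{\max\{1,u-B\}}\Bigr\},\qquad u\ge0.$$
Its vector field equals that of the arithmetic mean at every matrix with condition number at most $e^B$.

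**On the mirror structure.** The additional flows are not mirror flows for any potential, even after a time change.

**Proposition 3.** *Let $n\ge2$. If $\nabla^2\Psi(X)=\rho(X)\mathcal K_X^{-1}$ on the positive definite cone for a $C^2$ function $\Psi$ and a positive function $\rho$, then $M=M_p$.*

This elementary fact is akin to the characterization of the Bogoliubov–Kubo–Mori metric in [GS01].

## 4 The estimation problem

The two alternatives in Theorem 1(c) cover Gaussian sensing at every sample size, whether or not nuclear norm minimization recovers the planted matrix.

**Corollary 4.** *Let $\gamma(M)=1$. The rectangular flow minimizes the nuclear norm at convergence in each of the following cases:*

1. *for every $Y^\star$, every $m$ and almost every $(A_1,\dots,A_m)$, with $y=\mathcal AY^\star$;*
2. *for every $\mathcal A$ and almost every $y$ in its range;*
3. *when $y=\mathcal AY^\star$, $\operatorname{rank}Y^\star\le k$, and $0.9\|Y\|\le m^{-1/2}\|\mathcal AY\|\le1.1\|Y\|$ for all $Y$ of rank at most $5k$.*

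*In the third case, $Y_\infty\to Y^\star$ as $\alpha\to0$.*

The third assumption is the restricted isometry condition used for mirror descent in [WR21].

## 5 Connection with gradient descent

Gradient flow on $X=UU^\top$ is the arithmetic-mean flow with $p=1$, up to a constant time change. For a product of $\ell\ge2$ square factors initialized at $\alpha^{1/\ell}I$, the end-to-end matrix satisfies [ACH18]
$$\dot X=-\sum_{j=0}^{\ell-1}(XX^\top)^{j/\ell}\,G\,(X^\top X)^{(\ell-1-j)/\ell}.$$
For symmetric sensing matrices this is again (1) up to a constant time change, with $p=2-2/\ell$ and $M(1,0^+)>0$. Theorem 2(a) forces $M(1,0^+)=0$, so every depth fails.

A semialgebraic mean satisfies $M(1,\varepsilon)\sim a\varepsilon^q$ with $a>0$ and $q\ge0$, and hence $\gamma\in\{0,\infty\}$. No such mean can repair the exponentiated gradient flow. The next result measures the failure.

**Proposition 5.** *Consider the rectangular problem*
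$$Y_{11}+c(Y_{12}+Y_{21})=1,\qquad -Y_{22}-c(Y_{12}+Y_{21})=\tfrac12,$$
*for which $N=3/2$. Suppose that $\gamma=\gamma(M)\in[0,\infty]$ exists. For small $c>0$ and all sufficiently small $\alpha$, the flow converges to a symmetric interpolant with*
$$(Y_\infty)_{12}=2c\Bigl[\bigl(\tfrac34\bigr)^\gamma-\tfrac34\Bigr]+O(c^2),\qquad\|Y_\infty\|_*^2=N^2+4(Y_\infty)_{12}^2.$$
*The implied constant is absolute.*

One can read $\gamma$ as the speed at which eigenvectors turn, relative to the speed at which small eigenvalues grow. The flow stops short of the optimal angle when $\gamma<1$ and overshoots it when $\gamma>1$.

## 6 Conclusion

Among the matrix extensions of exponentiated gradient defined by means, nuclear norm minimization is decided by one number, attached to the boundary of the cone. In higher degree it determines the metric completely.

Our results concern continuous time. The early-stopping statements cover all feasible problems, whereas the statements at convergence assume nondegeneracy or, in the rectangular case, sharpness. We do not know whether these assumptions can be removed for every mean with $\gamma=1$.

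# Appendix

Appendix A establishes basic properties of the flows. Appendix B proves the results stated above.

## A Well-posedness and the rectangular lift

By monotonicity and homogeneity, $M$ lies between the minimum and the maximum of its arguments, and $\log M(e^a,e^{a'})$ is Lipschitz in $(a,a')$. Write $K=M^p$. For $X=\sum\lambda_iP_i$ and $X'=\sum\lambda'_kP'_k$,
$$\mathcal K_X(G)-\mathcal K_{X'}(G)=\sum_{i,j,k,l}\bigl(K(\lambda_i,\lambda_j)-K(\lambda_k',\lambda_l')\bigr)P_iP_k'GP_l'P_j.$$
Since $(\lambda_i-\lambda_k')P_iP_k'=P_i(X-X')P_k'$, the vector field in (1) is locally Lipschitz. The solution is therefore unique, and it continues as long as it stays in a compact subset of the open cone. Along it,
$$-\dot f=Q:=\langle G,\mathcal K_X(G)\rangle\ge0,\qquad\|\dot X\|^2\le\|X\|_2^p\,Q.\tag{3}$$

For a lifted problem, let $D=\operatorname{diag}(I_n,-I_{n'})$, so that $DG_tD=-G_t$. Regard $G_t$ as prescribed. Since $h_{ij}$ depends only on $|z_i-z_j|$, both $Z_t$ and $-DZ_tD$ solve (2), and they are equal by uniqueness. Thus $Z_t=\hat W_t$ for a rectangular matrix $W_t$.

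If $W=\sum w_iu_iv_i^\top$ is a singular value decomposition and $\beta=2\alpha$, then $X=\alpha e^{\hat W}$ gives
$$Y=\beta\sum_i\sinh(w_i)u_iv_i^\top,\qquad X=\frac12\begin{pmatrix}(YY^\top+\beta^2I)^{1/2}&Y\\Y^\top&(Y^\top Y+\beta^2I)^{1/2}\end{pmatrix}.\tag{4}$$
Hence $W=\nabla\Phi_\beta(Y)$, where
$$\Phi_\beta(Y)=\sum_i\Bigl(\sigma_i\operatorname{arcsinh}(\sigma_i/\beta)-\sqrt{\sigma_i^2+\beta^2}\Bigr)$$
is the spectral hypentropy, a convex function of $Y$ defined through its singular values $\sigma_i$ [GHS20].

By (4), $\operatorname{tr}X_t=\|Y_t\|_*+O(\alpha)$. The problem and its lift have the same value $N$, because $\|Y\|_*$ is the least trace of a positive semidefinite matrix with upper right block $Y/2$ [RFP10]. Consequently, each notion of nuclear norm minimization holds for the problem exactly when it holds for the lift.

## B Proofs

Define
$$\nu_t=-\int_0^tr,\qquad E_t=Z_t-\mathcal A^*\nu_t,\qquad S_t=\int_0^t\|r\|,\qquad J_t=\int_0^t\|r\|^2.$$
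Both $r_t$ and $\nu_t$ lie in the range of $\mathcal A$, on which $\mathcal A^*$ is injective. Constants $C$ do not depend on $\alpha$ or $t$, and $o(\cdot)$ refers to $\alpha\to0$.

In B.1–B.4 we assume condition (a) of Theorem 2. The $h_{ij}$ then lie between two positive constants, so
$$\|\dot Z\|+\|\dot E\|\le C\|r\|.\tag{5}$$
If $p>1$, then $E_t=0$.

### B.1 An approximate conservation law

The following lemma is a virial estimate for eigenvalue repulsion, a mechanism familiar from level dynamics [P83].

**Lemma 6.** *Let $p=1$, $\gamma(M)=1$ and $\omega(u)=\sup_{u'\ge u}|h(u')-1|$. There is a constant $C=C(n,M)$ such that, for all $u>0$ and all $T$ in the interval of existence,*
$$\|E_T\|\le\omega(u)\int_0^T\|G\|+C\Bigl(uT\Bigl(\|G_0\|+\int_0^T\|\dot G\|\Bigr)\Bigr)^{1/2}.$$

*Proof.* Let
$$\varphi(x)=\tanh(x/u),\qquad q_t(x)=\operatorname{tr}\varphi(xI-Z_t),\qquad V_t=q_t(Z_t).$$
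Then $V_t$ is $C^1$ and $\|V_t\|_2\le n$. Fix $t$ and any orthonormal eigenbasis of $Z_t$. By (2), $\partial_tq_t(x)=\sum_k\varphi'(x-z_k)G_{kk}$. The Daleckii–Krein formula gives
$$-\langle\dot V,G\rangle=\sum_{i\ne j}q_t^{[1]}(z_i,z_j)h_{ij}G_{ij}^2+\sum_{i,k}\varphi'(z_i-z_k)\bigl(G_{ii}^2-G_{ii}G_{kk}\bigr).$$
As $\varphi'$ is even, the second sum equals $\frac12\sum_{i,k}\varphi'(z_i-z_k)(G_{ii}-G_{kk})^2\ge0$.

Every summand of $q_t(x)=\sum_k\varphi(x-z_k)$ is increasing. Keeping only $k=j$ gives $q_t^{[1]}(z_i,z_j)\ge\varphi^{[1]}(z_i-z_j,0)>0$. This lower bound is at least $\tanh(1)/u$ when $|z_i-z_j|\le u$. Therefore
$$\sum_{i\ne j,\ |z_i-z_j|\le u}G_{ij}^2\le-Cu\langle\dot V,G\rangle.$$
Since $\dot E_{ij}=(1-h_{ij})G_{ij}$ vanishes for $i=j$,
$$\|\dot E\|\le\omega(u)\|G\|+C\bigl(-u\langle\dot V,G\rangle\bigr)^{1/2}.$$
Integration by parts bounds $-\int_0^T\langle\dot V,G\rangle$ by $C(\|G_0\|+\int_0^T\|\dot G\|)$. The Cauchy–Schwarz inequality finishes the proof. ∎

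### B.2 Sufficiency with early stopping

Let $R=2N+1$, and let $X^\star$ be a nuclear norm minimizer.

**Lemma 7.** *Fix $B>0$. Uniformly over times with $\operatorname{tr}X_t\le R$ and $S_t\le BL$,*
$$\langle X_t,Z_t\rangle=L\operatorname{tr}X_t+o(L),\tag{6}$$
$$J_t=\langle y,\nu_t\rangle+o(L)\le LN+N\|E_t\|+o(L),\tag{7}$$
$$L\operatorname{tr}X_t\le LN+\|r_t\|S_t+(R+N)\|E_t\|+o(L).\tag{8}$$

*Proof.* By (5), the eigenvalues of $X_t$ and $X_0$ satisfy $\lambda\le R$ and $|\zeta(\lambda)|\le CL$. The functions $\lambda\zeta(\lambda)$ and $g(\lambda)=\int_1^\lambda v^{1-p}dv$ are continuous on $(0,R]$ and are $o(|\zeta(\lambda)|)$ as $\lambda\to0$. Both are therefore $o(L)$ at these eigenvalues. This proves (6).

Next, $\frac d{dt}\operatorname{tr}g(X)=-\langle X,G\rangle$ and $\|r\|^2=\langle X,G\rangle-\langle y,r\rangle$. Integration gives the equality in (7). The inequality follows from $\langle y,\nu\rangle=\langle X^\star,Z-E\rangle$ and $Z\preceq(L+\zeta(R))I$.

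Finally, $\langle X,Z\rangle=\langle y,\nu\rangle+\langle r,\nu\rangle+\langle X,E\rangle$, which gives (8). ∎

**Step 1: Times of order $L$.** Fix $B$, and consider $t\le BL$ up to the first time at which $\operatorname{tr}X_t=R$. By (3), $\|r_t\|$ is nonincreasing and $\int_0^t\|\dot G\|\le C\sqrt t$. For $p=1$, Lemma 6 gives
$$\|E_t\|\le C\omega(u)L+C\sqrt u\,L^{3/4}\qquad\text{for every }u>0.$$
Since $\omega(u)\to0$, we have $\|E_t\|=o(L)$ uniformly. This also holds for $p>1$.

Monotonicity of $\|r\|$ gives $\|r_t\|S_t\le J_t$. By (7) and (8), $\operatorname{tr}X_t\le2N+o(1)<R$. Thus the trace does not reach $R$, and (5) keeps $X_t$ away from the boundary of the cone. The flow exists on $[0,BL]$, where
$$\|E_t\|=o(L),\qquad t\|r_t\|^2\le J_t\le LN+o(L).$$
In particular, $\tau_\varepsilon\le(N+1)L/\varepsilon^2$ for small $\alpha$.

**Step 2: Duality.** The dual program is strictly feasible at $\mu=0$, so strong duality gives
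$$N=\sup\{\langle y,\mu\rangle:\mathcal A^*\mu\preceq I\}.$$
Given $\delta>0$, choose a feasible $\mu$ with $\langle y,\mu\rangle\ge N-\delta$. Using (6) and (7),
$$\begin{aligned}\tfrac12\tfrac d{dt}\|\nu-L\mu\|^2&=\langle y,\nu\rangle-L\langle y,\mu\rangle-\langle X,Z-E\rangle+L\langle X,\mathcal A^*\mu\rangle\\&\le J_t-L(N-\delta)+o(L).\end{aligned}$$
Integrate up to $T=(1+\|\mu\|^2/\delta)L$. As $J$ is nondecreasing, we obtain $J_T\ge L(N-2\delta)-o(L)$. Since $\|r\|\ge\varepsilon$ before $\tau=\tau_\varepsilon$,
$$\varepsilon S_\tau\le\varepsilon S_T+(J_\tau-J_T)_+\le\varepsilon\|r_0\|T+2\delta L+o(L).$$
As $\delta$ was arbitrary,
$$\lim_{\varepsilon\to0}\limsup_{\alpha\to0}\ \varepsilon S_{\tau_\varepsilon}/L=0.\tag{9}$$
Together with (8), this gives the required upper bound on $\operatorname{tr}X_\tau$. The lower bound follows from
$$\operatorname{tr}X_\tau\ge\langle\mathcal AX_\tau,\mu\rangle\ge N-\delta-\varepsilon\|\mu\|.$$
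This proves (a)$\Rightarrow$(b) in both theorems. ∎

### B.3 Sufficiency at convergence: nondegenerate problems

Whenever $\operatorname{tr}X\le R$, we have
$$Q\ge\frac{\operatorname{tr}(GX^pG)}{C(1+\|Z\|)}.\tag{10}$$
To see this, compare the coefficients of $G_{ij}^2$ for $\lambda_i\ge\lambda_j$. If $\lambda_j\ge\lambda_i/2$, then $M(\lambda_i,\lambda_j)^p\ge(\lambda_i/2)^p$. Otherwise,
$$M(\lambda_i,\lambda_j)^p=h_{ij}\frac{\lambda_i-\lambda_j}{z_i-z_j}\ge\frac{\lambda_i^p}{C\|Z\|}.$$

By nondegeneracy and compactness, there is $\eta\in(0,1)$ such that $\operatorname{tr}(GX^pG)\ge\|r\|^2/C$ whenever $X\succeq0$, $\operatorname{tr}X\le N+\eta$ and $\|r\|\le\eta$. Take $\varepsilon<\eta$ small, and then $\alpha$ small. By B.2, $\operatorname{tr}X_\tau<N+\eta$ at $\tau=\tau_\varepsilon$. As long as this trace bound persists, (5) and (10) give
$$\frac d{dt}\|r\|\le-\frac{\|r\|}{C(1+S_t)}=-\frac1C\frac d{dt}\log(1+S_t).$$
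Hence $S_t-S_\tau\le C\varepsilon(1+S_\tau)$, with $C$ independent of $\varepsilon$. In particular, Lemma 7 still applies. By (5) and (8),
$$\operatorname{tr}X_t\le N+C\varepsilon S_\tau/L+o(1).$$
By (9), the trace never reaches $N+\eta$ if $\varepsilon$ and then $\alpha$ are small enough. So the flow is global and $S_\infty<\infty$. It follows that $Z_t$ and $X_t$ converge, and that $r_t\to0$.

The limit is feasible, so its trace is at least $N$. The last display and (9) now give $\operatorname{tr}X_\infty\to N$. ∎

### B.4 Sufficiency at convergence: sharp rectangular problems

If $Y^\star=0$, the flow is stationary, so assume $k=\operatorname{rank}Y^\star\ge1$. The spectrum of $Z=\hat W$ is symmetric about zero. Thus $\operatorname{tr}X\le R$ implies $\|Z\|\le CL$, and (10) becomes
$$\operatorname{tr}(GXG)\le CLQ.\tag{11}$$

**Step 1: A small residual traps the flow.** The Łojasiewicz inequality [Ł63] states that, near any of its zeros, a real analytic function $F$ satisfies $|F|^{1-\vartheta}\le C\|\nabla F\|$ for some $\vartheta\in(0,\frac12]$. Apply it to $F(U)=f(UU^\top)$, for which $\|\nabla F\|^2=4\operatorname{tr}(GXG)$. By compactness and (11), a single $\vartheta$ satisfies
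$$f^{1-\vartheta}\le C\sqrt{LQ}$$
whenever $\operatorname{tr}X\le R$ and $f$ is below a fixed threshold. By (3),
$$\|\dot X\|\le C\sqrt Q\le-C\sqrt L\,\tfrac d{dt}f^\vartheta.$$
Set $\varepsilon_L=L^{-1/(2\vartheta)}$. Once $\|r\|\le\varepsilon_L$ and $\operatorname{tr}X\le N+\frac12$, the rest of the trajectory has length at most $CL^{-1/2}$, and so remains in $\{\operatorname{tr}X<R\}$. Its limit is feasible, since $\dot f\le-f^{2-2\vartheta}/(CL)$.

It remains to reach such a point. Fix a small $\eta\in(0,1)$, and follow the flow from $\tau=\tau_\varepsilon$ for as long as
$$\|r\|\ge\varepsilon_L,\qquad\operatorname{tr}X\le N+\tfrac12,\qquad\|E\|\le\eta L.\tag{12}$$
These inequalities hold strictly at $\tau$ for small $\varepsilon$ and then small $\alpha$. The constants below do not depend on $\eta$ or $\varepsilon$.

**Step 2: An error bound.** Let $\delta=\|Y-Y^\star\|$, so that $\varepsilon_L/C\le\delta\le C$. Write $\Phi_\beta(Y)=L\|Y\|_*+\sum_i\chi(\sigma_i)$. Then
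$$\chi'(\sigma)=\log\frac{\sigma+\sqrt{\sigma^2+\beta^2}}2\in[\log\sigma,C]\qquad\text{for }0<\sigma\le R.$$
Corresponding singular values of $Y$ and $Y^\star$ differ by at most $\delta$, so their $\chi$-values differ by at most $C\delta(1+|\log\delta|)\le C\delta\log L$. Convexity of $\Phi_\beta$ gives
$$L(\|Y\|_*-N)\le\langle W,Y-Y^\star\rangle+C\delta\log L\le\langle\nu,r\rangle+C\delta(\eta L+\log L).$$
Here $\|\nu\|\le C\|Z-E\|\le CL$. Applying sharpness to the projection of $Y$ onto the feasible affine space gives $\delta\le C(\|Y\|_*-N)_++C\|r\|$. For $\eta$ small enough and $L$ large, these bounds imply
$$\delta\le C\|r\|.\tag{13}$$

**Step 3: Decay of the residual.** Write $G=\hat\Gamma$ and work in the singular bases of $Y$. For small $\varepsilon$, (13) shows that $\sigma_1,\dots,\sigma_k\ge1/C$, while the other singular values are at most $\delta$.

Partition $Y^\star$ after its first $k$ rows and columns. Its leading block has bounded inverse, and its off-diagonal blocks are $O(\delta)$. Its Schur complement vanishes, so its lower right block is $O(\delta^2)$. Consequently,
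$$\|r\|^2=\langle\Gamma,Y-Y^\star\rangle\le\delta\Bigl(\sum_{\min(i,j)\le k}\Gamma_{ij}^2\Bigr)^{1/2}+\sum_{i>k}\sigma_i|\Gamma_{ii}|+C\delta^2\|r\|.$$
By (4), $\operatorname{tr}(GXG)\ge\frac12\sum_{i,j}(\sigma_i+\sigma_j)\Gamma_{ij}^2$, with the singular values padded by zeros. By (11), the sum in parentheses is therefore at most $CLQ$. Also, $(u_i,v_i)/\sqrt2$ is an eigenvector of $X$ with eigenvalue $\alpha e^{w_i}\ge\sigma_i$, which gives $Q\ge\sum_i\sigma_i\Gamma_{ii}^2$. Hence
$$\|r\|^2\le C\bigl(\delta\sqrt L+\sqrt\delta\bigr)\sqrt Q+C\delta^2\|r\|.$$
By (13), for small $\varepsilon$ this implies $\|r\|^2\le CQ(L+1/\|r\|)$, that is,
$$\dot S\le-C\bigl(L+1/\|r\|\bigr)\tfrac d{dt}\|r\|.$$
Integrating gives $S_t-S_\tau\le C(\varepsilon L+\log L)$.

By (5) and (13), we now have $\|E_t\|\le C\varepsilon L+o(L)$ and $\operatorname{tr}X_t\le N+C\varepsilon+o(1)$. For small $\varepsilon$, the last two inequalities in (12) thus remain strict. Since $S_t$ is bounded, $\|r\|$ reaches $\varepsilon_L$ in finite time. Then (13) and Step 1 give $\|Y_\infty-Y^\star\|\le C(\varepsilon_L+L^{-1/2})\to0$.

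With B.3, this proves (a)$\Rightarrow$(c) in both theorems. ∎

### B.5 Necessity

Now let $M$ be any mean. Set $s=1$ if $p=1$ and $s=0$ if $p>1$. For $b\in(0,1)$ and $c>0$, take $y=(1,b)$ and
$$A_1=\begin{pmatrix}1&c\\c&0\end{pmatrix}\oplus\begin{pmatrix}0&c\\c&-s\end{pmatrix},\qquad A_2=\begin{pmatrix}0&-c\\-c&-1\end{pmatrix}\oplus\begin{pmatrix}1&-c\\-c&0\end{pmatrix}.$$
Put $e=-r$. Since $A_1+A_2=\operatorname{diag}(1,-1,1,-s)$,
$$\operatorname{tr}X-(1+b)=2X_{22}+(1+s)X_{44}-e_1-e_2.\tag{14}$$
The matrix $\operatorname{diag}(1,0,b,0)$ is feasible, so $N=1+b$. Every minimizer $X^\star$ has vanishing second and fourth rows, with $X^\star_{11}=1$ and $X^\star_{33}=b$. The $(1,1)$ and $(3,3)$ entries of $(\mu_1A_1+\mu_2A_2)X^\star$ are $\mu_1$ and $b\mu_2$. Hence the problem is nondegenerate.

For $s=1$ we have $A_i=B_i\oplus(-\Pi B_i\Pi^\top)$, where $B_i$ is the first block and $\Pi$ is the rotation by $\pi/2$. After a fixed orthogonal change of basis, this is the lift of the $2\times2$ rectangular problem with sensing matrices $B_1,B_2$. The argument below therefore applies to both theorems.

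In this subsection, constants in $O(\cdot)$ depend only on $b$ and $p$. We take $c$ small in terms of $b,p$, and then $\alpha$ small in terms of $b,p,c,M$.

**Step 1: Polar coordinates.** The flow stays block diagonal. Let $\xi=e_1/e_2$, and let $[0,T)$ be the maximal interval on which the solution exists and
$$e_2>0,\qquad-\tfrac12<\xi<\tfrac2b,\qquad\|X\|_2<2.\tag{15}$$
In either block, write the traceless parts of $Z$ and $-G$ as $\frac d2\Omega(\theta)$ and $\frac\kappa2\Omega(\phi)$, where $d,\kappa\ge0$ and
$$\Omega(\theta)=\begin{pmatrix}\cos\theta&\sin\theta\\\sin\theta&-\cos\theta\end{pmatrix}.$$
On $[0,T)$ we have $\kappa>0$ and $\phi=O(c)$ in both blocks. In the second block,
$$\tan\phi=\frac{2c(\xi-1)}{1+s\xi}.\tag{16}$$
With $h$ denoting the block's off-diagonal multiplier, (2) reads
$$\dot d=\kappa\cos(\phi-\theta),\qquad d\,\dot\theta=h\kappa\sin(\phi-\theta).\tag{17}$$
Since $Z_t=-tG_0+o(t)$ as $t\downarrow0$, the gap $d$ is positive for small $t>0$, and $\theta$ starts at $\phi_0$. By (17), $d$ increases and $\theta_t$ stays in the convex hull of the past values of $\phi$. In particular, $\theta=O(c)$.

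Label the eigenvalues $\lambda_1\ge\lambda_2$ in the first block and $\lambda_3\ge\lambda_4$ in the second. In the eigenbasis,
$$A_1=\operatorname{diag}(1,0,0,-s)+O(c),\qquad A_2=\operatorname{diag}(0,-1,1,0)+O(c),$$
and so
$$(\dot z_1,\dot z_2,\dot z_3,\dot z_4)=e_2\bigl[(\xi,-1,1,-s\xi)+O(c)\bigr].\tag{18}$$
It follows that $z_2\le0$ and $z_4\le\frac23z_3\le\frac23(L+\zeta(2))$. Thus $\lambda_2,\lambda_4=o(1)$, and
$$e=(1-\lambda_1,\ b-\lambda_3)+O(c).\tag{19}$$

**Step 2: Two phases.** Until $\|X\|_2$ reaches $c$, we have $e=(1,b)+O(c)$, and (15) cannot fail. By (18), this phase ends at a time $t_1=(1+O(c))L$, with $\lambda_1=c$ and
$$z_3=(b+O(c))L,\qquad z_4=(-s+O(c))L.\tag{20}$$
These estimates, and hence $\lambda_3=o(1)$, persist for any further time bounded independently of $\alpha$.

On $[t_1,T)$, (18) and (19) give $\dot\lambda_1=\lambda_1^p(1-\lambda_1+O(c))$. Therefore $c\le\lambda_1\le1+O(c)$, and $\lambda_1=1+O(c)$ after a time bounded independently of $\alpha$. Also $\lambda_3\le b+O(c)$, because $e_2>0$. Together these facts give $\lambda_3\le\frac{1+b}2\lambda_1$ throughout $[t_1,T)$.

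We have $\dot e=-He$, where $H_{kl}=\langle A_k,\mathcal K_X(A_l)\rangle$. Since $M(\lambda_i,\lambda_j)\le\lambda_1$,
$$H=\operatorname{diag}(\lambda_1^p,\lambda_3^p)+O(c\lambda_1^p),\qquad\dot\xi=-(\lambda_1^p-\lambda_3^p)\xi+O(c\lambda_1^p).$$
Hence $-O(c)\le\xi\le1/b+O(c)$. Moreover, $\dot e_2=O(e_2)$, and the $z_i$ have bounded speed. So neither (15) nor existence can fail in finite time, and $T=\infty$.

The equation for $\xi$ also gives a time $t_2\ge t_1$, with $t_2-t_1$ bounded independently of $\alpha$, after which $\xi=O(c)$. As $\dot z_3\ge e_2/2$ and $z_3$ is bounded above, $\int_0^\infty\|e\|<\infty$. Thus $X_t$ converges to a feasible matrix.

Call a time $t\in(0,\infty]$ *late* if $\|e_t\|\le c$. By (18)–(20), every late time satisfies $t>t_2$ and
$$\lambda_3=b+O(c),\qquad z_3=L+O(1),\qquad z_4=(-s+O(c))L.\tag{21}$$

**Step 3: The final angle.** From now on, $d,\theta,\phi,h$ refer to the second block. By (16),
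$$\phi=2c\,\frac{1-b}{b+s}+O(c^2)\quad(t\le t_1),\qquad\phi=-2c+O(c^2)\quad(t\ge t_2).$$
The first estimate also holds for $\theta_{t_1}$. By (17), $\dot\theta=(1+O(c))(h\dot d/d)(\phi-\theta)$. Put
$$I_t=\int_{t_2}^t h\,\dot d/d.$$
Since $e^{-(1+O(c))I}=e^{-I}+O(c)$ uniformly in $I\ge0$, solving this equation gives
$$\theta_t=-2c+(\theta_{t_2}+2c)e^{-I_t}+O(c^2).$$

At late times we may replace $\theta_{t_2}$ by $\theta_{t_1}$ in this formula. Indeed, $d_{t_2}-d_{t_1}$ is bounded, whereas
$$d_{t_2}=(b+s+O(c))L,\qquad d_t=(1+s+O(c))L.\tag{22}$$
There are two cases.

- If $p=1$, then $h(u)/u=M(1,e^{-u})/(1-e^{-u})$ is nonincreasing. If it tends to zero, then $\theta_{t_2}-\theta_{t_1}=o(1)$. Otherwise $e^{-I_t}=o(1)$.
- If $p>1$, put $L'=L+1/(p-1)$. By homogeneity, $h=\tilde h(\varrho)$ for a fixed positive continuous function $\tilde h$ on $(0,1]$, where
$$\varrho=(\lambda_4/\lambda_3)^{p-1}=\frac{L'-z_3}{L'-z_4}.$$
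On $[t_1,t_2]$ we have $\varrho=1-b+O(c)$. So $h$ is bounded there, and $\theta_{t_2}-\theta_{t_1}=o(1)$.

We conclude that, at every late time,
$$\theta_t=2c\Bigl(\frac{1+s}{b+s}e^{-I_t}-1\Bigr)+O(c^2).\tag{23}$$

**Step 4: Identifying the mean.** Suppose that on each of these problems the flow minimizes the nuclear norm in at least one of the two senses. We have $X_{44}\ge\lambda_3\sin^2(\theta/2)$. By (14) and (21), for all small $\alpha$ there is therefore a late time with $|\theta_t|\le c^2$. At that time, (23) gives
$$I_t=\log\frac{1+s}{b+s}+O(c).\tag{24}$$

Let $p=1$. Then $I_t=\int_{d_{t_2}}^{d_t}h(u)\,du/u$, and monotonicity of $h(u)/u$ together with (22) gives
$$\frac{1-b-Cc}{2+Cc}\,h\bigl((2+Cc)L\bigr)\le I_t\le\frac{1-b+Cc}{1+b-Cc}\,h\bigl((1+b-Cc)L\bigr)$$
for all large $L$, with $C=C(b)$. Use (24), and let $L\to\infty$ and then $c\to0$:
$$\frac{1+b}{1-b}\log\frac2{1+b}\le\liminf_{u\to\infty}h(u)\le\limsup_{u\to\infty}h(u)\le\frac2{1-b}\log\frac2{1+b}.$$
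Both bounds tend to one as $b\to1$. Hence $\gamma(M)=1$.

Let $p>1$. After $t_2$ we have $\dot z_4=O(c)\dot d$, and $1-\varrho=d/(L'-z_4)\le1$. Thus
$$\frac{-\dot\varrho}{1-\varrho}=\frac{\dot d}d+\frac{\dot z_4}{L'-z_4}=(1+O(c))\frac{\dot d}d.$$
By (20), (21) and (24),
$$\int_{o(1)}^{1-b+O(c)}\frac{\tilde h(\varrho)}{1-\varrho}\,d\varrho=\log\frac1b+O(c).$$
The integrand is positive. Letting $\alpha\to0$ and then $c\to0$ gives
$$\int_0^{1-b}\frac{\tilde h(\varrho)}{1-\varrho}\,d\varrho=\log\frac1b\qquad\text{for every }b\in(0,1).$$
Differentiating in $b$ yields $\tilde h\equiv1$, that is, $M=M_p$. This completes the proofs of Theorems 1 and 2. ∎

### B.6 Proof of Proposition 3

The operator $\mathcal K_X$ is equivariant under orthogonal conjugation. Averaging over the orthogonal group, we may assume that $\Psi$ and $\rho$ are invariant.

The restriction $\psi$ of $\Psi$ to diagonal matrices satisfies $\partial_{ij}\psi=0$ for $i\ne j$ and $\partial_{ii}\psi=\rho x_i^{-p}$. Thus $\psi$ is separable, and $\rho=x_i^p\partial_{ii}\psi$ depends only on $x_i$. This holds for each $i$, so $\rho$ is constant. By invariance, $\nabla\Psi(X)=\rho\zeta(X)+aI$ for a constant $a$. The Daleckii–Krein formula now gives $M^{-p}=\zeta^{[1]}$. ∎

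### B.7 Proof of Corollary 4

For square $U$, let $Y(U)$ be twice the upper right block of $UU^\top$. The derivative of $U\mapsto\mathcal AY(U)$ has adjoint $\mu\mapsto2\sum_i\mu_i\hat A_iU$. So nondegeneracy holds at $UU^\top$ exactly when this derivative maps onto the range of $\mathcal A$.

**Case 1.** We may assume $Y^\star\ne0$. The map $(\mathcal A,U)\mapsto\mathcal A(Y(U)-Y^\star)$ is a submersion on the open set $\{Y(U)\ne Y^\star\}$. By parametric transversality, for almost every $\mathcal A$, zero is a regular value of the resulting map of $U$ on that set. For such $\mathcal A$, the problem is nondegenerate unless $Y^\star$ is a nuclear norm minimizer.

It remains to consider the set of $\mathcal A$ for which $Y^\star$ is a minimizer but the problem is not sharp. For such $\mathcal A$, convexity and compactness give a unit $H\in\ker\mathcal A$ along which the directional derivative of $\|\cdot\|_*$ at $Y^\star$ vanishes. By sublinearity, the derivative along $H-tY^\star$ is negative for $t>0$. As $t\to0$, there are operators tending to $\mathcal A$ that annihilate $H-tY^\star$, and for these $Y^\star$ is not a minimizer. The set thus has empty interior. It is semialgebraic, so it has measure zero.

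**Case 2.** By Sard's theorem, almost every $y$ in the range of $\mathcal A$ is a regular value of $U\mapsto\mathcal AY(U)$, viewed as a map into that range. The problem is then nondegenerate.

**Case 3.** Under this restricted isometry condition, every feasible $Y$ satisfies $\|Y-Y^\star\|\le C(\|Y\|_*-\|Y^\star\|_*)$. This is the argument of [RFP10], in the form given in Step 2 of the proof of [WR21, Theorem 3]. The problem is therefore sharp, and B.4 gives $Y_\infty\to Y^\star$. ∎

### B.8 Proof of Proposition 5

This is the problem of B.5 with $p=s=1$ and $b=\frac12$. Undoing the change of basis, $W$ and $Y$ are symmetric, and the blocks of $Z$ are $W$ and $-\Pi W\Pi^\top$. These have the same traceless part, and hence the same angle $\theta$.

The eigenvalues of $Y=\beta\sinh W$ are $\lambda_1-\lambda_4$ and $\lambda_2-\lambda_3$. At $t=\infty$ they equal $1+O(c)$ and $-\frac12+O(c)$. By (23),
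$$(Y_\infty)_{12}=\tfrac34\theta_\infty+O(c^2)=2c\bigl(e^{-I_\infty}-\tfrac34\bigr)+O(c^2).$$
Since $h(u)\to\gamma$, (22) gives $e^{-I_\infty}=(\frac34+O(c))^\gamma+o(1)$. For small $\alpha$ this equals $(\frac34)^\gamma+O(c)$ with an absolute constant, because $\gamma x^{\gamma-1}$ is bounded uniformly in $\gamma$ for $x$ near $\frac34$.

Finally, $Y_\infty$ is symmetric and indefinite, so its nuclear norm is the gap between its eigenvalues. Feasibility gives $(Y_\infty)_{11}-(Y_\infty)_{22}=\frac32$, and hence $\|Y_\infty\|_*^2=\frac94+4(Y_\infty)_{12}^2$. ∎
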